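# On the Exact Accumulation of Compression Error in Central Server Free Distributed Training

Claude

*Autonomous unpublished manuscript*

**Abstract.** A parameter server can average compressed updates at no extra loss: if each update is sent with $B$ bits and error $\epsilon$, the average has error $\epsilon$. A ring of $M$ workers has to compress partial averages again and again. We determine how much error this must add, in the worst case over all compressors on convex sets and all norms. Suppose every link may carry $\lambda B$ bits. For $\lambda=M^{\theta}$, with $1/\theta$ not an integer and $B$ large, the optimal error is asymptotically $\lceil 1/\theta\rceil\,\epsilon$. For all $M$ and $B$, and all $\lambda$ above a polylogarithmic threshold, it is $\Theta(\epsilon(1+\log\min\{M,B\}/\log\lambda))$. A buffered form of Ring All-Reduce attains these values. The lower bound holds for every protocol on the ring, with any number of rounds and unlimited local computation. It shows that keeping the error within a constant factor of the server's can cost polynomially more bits. It also shows that the classical merge-and-reduce method is optimal, including its leading constant.

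## I. Introduction

Distributed training spends much of its time averaging the updates of its workers, and compression is the usual remedy. Under the Parameter Server (PS) paradigm its effect is easy to bound. Each update is compressed once, and the error of the average is at most that of one compression. The drawback is that a single node receives all $M$ messages.

Ring All-Reduce (RAR) and gossip remove this bottleneck. In exchange, an intermediate worker must decode what it receives, add its own update and compress the result again. Wu et al. [1] identified this *recursive compression* as a main obstacle to quantized training without a server. Their Lemma 1 bounds its error for the quantizer QSGD [2], with a constant that is exponential in the quantizer's relative variance.

For QSGD that constant can be kept small, because a few more bits per coordinate buy a much finer grid. A compressor that exploits structure, such as sparsity, low rank or a learned codebook, need not have a cheap refinement. Systems studies report that many compressors are incompatible with all-reduce, and name accumulated error as one reason [3], [4]. This raises a basic question. *Is the accumulation a defect of particular algorithms, or a necessary price of removing the server?*

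We show that it is necessary and compute the price. Table I compares our result with earlier work.

**Table I. Results on repeated compression along a ring or line**

| Reference | Data and compressor | Algorithm | Lower bound |
|---|---|---|---|
| Wu et al. [1] | QSGD, Euclidean norm | Compress at every hop | None |
| Yang et al. [7] | Gaussian data, Euclidean norm | Gaussian codebooks | Logarithmic overhead in bits |
| Braverman et al. [8] | Random signs | Exact counting | Logarithmic overhead in bits |
| Merge-and-reduce [10], [12] | Any compressor, any norm | Error $h\epsilon$ at overhead $O(hM^{1/h})$ | None |
| **This paper** | Any compressor, any norm | The same, and a bound free of $M$ | **Matching: polynomial overhead in bits** |

The contributions are the following.

- We construct a convex set with a $B$-bit compressor of error $\epsilon$ on which every ring protocol with overhead well below $M^{1/(h-1)}$ has error nearly $h\epsilon$. This matches merge-and-reduce. Gossip, error feedback and local updates cannot avoid it.
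- We prove that the accumulation stops growing once $M$ exceeds a polynomial in $B$, whatever the dimension and the diameter of the set. This gives the optimal error up to constants for all $M$ and $B$.
- We derive the same gap for the optimization error of a convex training problem. We also separate, by a polynomial factor, the size of a summary for linear queries from the space needed to compute it in a stream.

Section II reviews related work and Section III states the model. Section IV gives the algorithm and the lower bound, and Section V concludes. The lemmas are proved in the Appendix.

## II. Related Work

**In-Network Averaging.** Su and El Gamal [6] formulated lossy averaging on networks. Yang, Grover and Kar [7] showed that distortion accumulates for Gaussian data on trees, with bounds that are tight at low distortion. Streaming lower bounds for majority [8] and for many approximate counters [9] are related. In all these settings a logarithmic factor more bits removes the loss. DynamiQ [5] is a recent practical design for compressed multi-hop all-reduce.

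**Mergeable Summaries.** The merge-and-reduce method goes back to Bentley and Saxe [10]; see the survey [12]. It incurs one compression error per level of a tree. Many specific summaries can be merged without this loss [11], and negative results are known for particular coresets [13]. We know of no earlier proof that the loss per level is unavoidable for arbitrary algorithms. The deterministic part of our algorithm is merge-and-reduce. Combining it with sampling follows work on quantiles [14].

**Learning with Bounded Memory.** Raz [15] and Garg, Raz and Tal [16] proved that some learning problems need memory equal to the product of the sample length and the hypothesis length. There are versions for distinguishing distributions [17] and for a constant number of passes [18]. Our Lemma 4 is a bound of this kind for random tables, with unlimited interaction. It borrows the idea of truncating likelihoods from [15], [16]. Its split into low and high degrees is familiar from pseudorandomness [19].

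## III. Preliminary

**Problem Setting.** Let $\|\cdot\|$ be a norm on $\mathbb R^d$, and let $\mathcal V\subset\mathbb R^d$ be a compact convex set of possible updates. There are $M\ge3$ workers on a ring. Worker $m$ holds $v_m\in\mathcal V$, for instance its change in the model after several local steps. Every worker must estimate

$$\bar v=\frac1M\sum_{m=1}^M v_m .$$

**Compression Method.** For an integer $B\ge2$, a *$(B,\epsilon)$-compressor* is a map $Q:\mathcal V\to\mathcal V$ that takes at most $2^B$ values and satisfies $\|Q(v)-v\|\le\epsilon$ for all $v$. Its values are called codewords. By convexity, an average of codewords can be compressed again.

A server that receives every $Q(v_m)$ knows $\bar v$ within $\epsilon$. Compressing the running average at every hop of a ring guarantees only $(M+1)\epsilon/2$.

**Protocols.** A protocol runs for finitely many rounds, with shared and private randomness and arbitrary local computation. Each message comes from a prefix-free set, possibly just the empty string. This set is determined by the shared randomness and the earlier messages on the same link. Fixed schedules and self-delimiting codes are both covered. The *load* is the largest total number of bits that one link can carry during an execution.

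**Definition and Notation.**

- Logarithms are in base 2, and $x|_j$ is the prefix of length $j$ of a string $x$.
- An *instance* consists of a dimension, a norm, a set $\mathcal V$ and a $(B,\epsilon)$-compressor with $\epsilon>0$.
- If $\hat v_m$ denotes the output of worker $m$, the *accumulation factor* is

$$\mathcal A(M,B,\lambda)=\sup_{\text{instances}}\ \inf_{\text{load}\le\lambda B}\ \sup_{v_1,\dots,v_M,\ m}\ \frac{\mathbb E\|\hat v_m-\bar v\|}{\epsilon}.$$

The protocol may be tailored to the instance and need not use $Q$.

## IV. Recursive Compression without a Server

### A. Buffered Ring All-Reduce

#### 1) Model Design

Instead of one running average, the message holds $h$ buffers of codewords. A codeword in buffer $j$ represents the average of $k^j$ consecutive updates.

> **Algorithm 1: Buffered RAR (worker $m$, integers $k\ge2$ and $h\ge1$)**
>
> 1. **(Pull)** Receive buffers $0,\dots,h-1$ from worker $m-1$. Worker 1 starts with empty buffers.
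> 2. **(Insert)** Add $Q(v_m)$ to buffer 0.
> 3. **(Merge)** For $j=0,\dots,h-2$: if buffer $j$ holds $k$ codewords, remove them and add $Q$ of their average to buffer $j+1$.
> 4. **(Push)** Send the buffers to the next worker. The final buffers, formed by worker $M$, are forwarded unchanged around the ring.
> 5. **(Output)** Return the sum of the final codewords, with weight $k^j/M$ for those in buffer $j$.

When $M$ is very large, we run Algorithm 1 on a random sample of workers. Plain sampling is not enough, since the diameter of $\mathcal V$ can be exponential in $B$. We therefore treat the few long directions of $\mathcal V$ separately.

#### 2) Theoretical Analysis

**Lemma 1.** *Suppose $0\in\mathcal V$ and $\mathcal V$ has a $(B,\epsilon)$-compressor. There are $w\le B$ vectors $e_i$ with $\|e_i\|\le1$, numbers $A_i\ge1$ with $\sum_i\log A_i=O(B\log B)$, and integer-valued functions $a_i$ on $\mathcal V$ with $|a_i|\le A_i$, such that $u(v)=\epsilon\sum_i a_i(v)e_i$ satisfies*

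$$\|v-u(v)\|\le5B\epsilon\qquad\text{for all }v\in\mathcal V.$$

**Theorem 1.** *Consider any instance.*

*(a) If $k^h\ge M$, Algorithm 1 has load at most $2hkB$ and error at most $h\epsilon$.*

*(b) If $k^h\ge B^4$, then for every $M$ there is a protocol with load $2hkB+O(B\log B)$ and expected error $(h+O(1))\epsilon$.*

*Proof.* (a) By induction, a codeword in buffer $j$ is within $(j+1)\epsilon$ of the average that it represents. No buffer holds more than $k$ codewords, and each link is used at most twice.

(b) Translate so that $0\in\mathcal V$. With shared randomness, draw $n=B^4$ workers independently and uniformly. Write $\bar v_n$ and $\bar u_n$ for the sample averages of $v_m$ and $u(v_m)$, and $\bar u$ for the average of $u(v_m)$ over all workers. One pass computes three quantities, and a second pass distributes them.

- Algorithm 1, applied to the sample in ring order, gives $\hat v_n$ within $h\epsilon$ of $\bar v_n$.
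- Integer counters give $\bar u_n$ exactly.
- For each $i$, another counter sums $a_i$ over a separate sample of $\lceil BA_i\rceil^2$ workers. This estimates the average of $a_i$ with expected error at most $1/B$. Together these counters give $\hat u$ with $\mathbb E\|\hat u-\bar u\|\le\epsilon$.

By Lemma 1 the counters take $O(B\log B)$ bits. The output is $\hat v_n-\bar u_n+\hat u$. It remains to bound the deviation of $\rho=\bar v_n-\bar u_n$ from its mean $\bar v-\bar u$.

The vector $Q(\bar v_n)-\bar u_n$ is within $\epsilon$ of $\rho$ and takes at most $2^{B'}$ values, where $B'=O(B\log B)$. So some fixed vector $c$ has $\Pr[\|\rho-c\|\le\epsilon]\ge2^{-B'}$. Changing one sampled worker changes $\|\rho-c\|$ by at most $10B\epsilon/n$. McDiarmid's inequality therefore gives

$$\mathbb E\|\rho-c\|\le\epsilon+10B\epsilon\sqrt{B'/n}=O(\epsilon).$$

By Jensen's inequality, $\|\mathbb E\rho-c\|$ obeys the same bound. Hence $\mathbb E\|\rho-\mathbb E\rho\|=O(\epsilon)$. ∎

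**Remark 1.** *In the Euclidean norm, for every fixed $\eta>0$, load $O(B\log M)$ suffices for expected error $(1+\eta)\epsilon$.*

This follows from standard random projections (Appendix B). One might hope for a similar device in every norm. The next subsection shows that none exists for the maximum norm.

### B. Arbitrary Protocols

#### 1) Instance Design

The difficulty is that *every* average must be compressible, including all the partial averages that a protocol meets. We build each update from $h$ groups of components. Group $a$ is expensive to describe only in averages of about $k^{a-1}$ distinct updates. In any one average, each update is at no more than one of these scales, so a compressor loses only one group. A ring passes through all $h$ scales and loses all $h$ groups.

Fix integers $h,r\ge1$ and a real $\lambda\ge1$. For a large absolute constant $C$, put $J=hr$, $\gamma=CJ\log(2\lambda J)$ and $\bar k=2\lambda\gamma^3$. Assume

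$$M\ge\gamma^2\,\bar k^{\,h-1},\qquad B\ge\bar k^{\,4J}.\tag{1}$$

Let $g$, $k$ and $S$ be the powers of two with

$$\frac\gamma2<g\le\gamma,\qquad \lambda g^3\le k<2\lambda g^3,\qquad \frac{kB}{128J^2}<S\le\frac{kB}{64J^2},$$

and put $n=g^2k^{h-1}=2^L$. Component $i\in\{1,\dots,J\}$ belongs to group $a=\lceil i/r\rceil$ and has the parameters

$$t_i=gk^{a-1},\qquad c_i=k^{J+1-i},\qquad b_i=\frac S{t_ic_i},\qquad D_i=c_ib_i=\frac S{t_i},\qquad \kappa_i=t_ib_i=\frac S{c_i}.$$

Thus $D_i$ shrinks by a factor $k$ from one group to the next, and $\kappa_i$ grows by a factor $k$ from one component to the next. Set $\kappa_0=\kappa_1/k$. For large $C$,

$$t_i,c_i\ge144L,\qquad 4Jt_i\le n\le M,\qquad b_i\ge\sqrt S\ge k^{2J},\qquad 5\lambda B\le\frac S{2^{11}L}.\tag{2}$$

To check this, note that $L\le h\log k\le h(\log(2\lambda)+3\log g)\le g/144$ and $g\ge CJ/2$. These give the first two claims and $S\ge C^2g\lambda B/512$. The latter gives the last claim and $S\ge B\ge k^{4J}$. Finally, $t_ic_i\le k^{2J}\le\sqrt S$. In particular, all parameters are integers and $b_i\ge\max\{\log S,\,L,\,8J\}$.

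Each component has a table

$$G_i:\{0,1\}^{D_i}\times\{0,1\}^{\kappa_i}\to\{0,1\}^{b_i},$$

to be chosen in Lemma 2. The coordinates of $\mathbb R^d$ are indexed by $z\in\{0,1\}^{\kappa_J}$, and the norm is the maximum norm. For $x\in\{0,1\}^{D_1}$ and labels $y_i\in\{0,1\}^{b_i}\cup\{*\}$, define

$$v_{x,y}(z)=\sum_{i:\,y_i\ne*}\mathbf 1\big[G_i(x|_{D_i},z|_{\kappa_i})=y_i\big]+\frac12\,\#\{i:y_i=*\}.$$

A label $*$ is called *erased*. The set $\mathcal V$ is the convex hull of all vectors $v_{x,y}$.

#### 2) Theoretical Analysis

We need two properties of the tables. In Lemmas 2 and 4 we fix one component, drop its index, and put $\ell=\lfloor t/(72L)\rfloor$. A list of pairs $(u_j,\alpha_j)\in\{0,1\}^D\times\{0,1\}^b$ *cancels* if, for every string $u$, the $\alpha_j$ with $u_j=u$ sum to zero modulo 2.

**Lemma 2.** *There is a table $G$ with the following properties.*

*(P1) Let $p(u,y)$ be weights in $[0,1/(8Jt)]$ with sum at most 1. Then fewer than $8Jc$ strings $z$ satisfy $\sum_u p(u,G(u,z))\ge1/J$.*

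*(P2) Let $z$ be uniform among the strings of length $\kappa$ with any given prefix of length $\kappa/k$. Every list of at most $4\ell$ pairs that does not cancel satisfies*

$$\Big|\mathbb E_z\prod_j(-1)^{\alpha_j\cdot G(u_j,z)}\Big|\le2^{-\kappa/4}.$$

We fix such tables. Property (P1) makes the whole convex hull compressible, at the cost of about one group.

**Lemma 3.** *The set $\mathcal V$ has a $(B,\epsilon)$-compressor with $\epsilon=r/2+5$.*

Property (P2) hides each component from the ring. Split the ring into $n$ *blocks* of consecutive workers, each of size between 1 and $2M/n$. All workers in a block will receive the same input.

**Lemma 4.** *Let $z$ be as in (P2). Give block $m$ the pair $(u_m,y_m)$, where the $u_m\in\{0,1\}^D$ are independent and uniform. Under $P_0$ the $y_m$ are independent and uniform. Under $P_1$ they equal $G(u_m,z)$. Suppose a protocol has load at most $(\lambda+1)B$ and one worker outputs a bit. Then the probabilities of output 1 under $P_0$ and $P_1$ differ by at most $2^{-b}$.*

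These two lemmas give the main result.

**Theorem 2.** *Under (1), for every protocol with load at most $\lambda B$ and every worker, there are inputs in $\mathcal V$ on which that worker has expected error at least $(hr-4)/2$. Consequently,*

$$\mathcal A(M,B,\lambda)\ge\frac{hr-4}{r+10}.$$

*Proof.* For $0\le i\le J$, define an input distribution $H_i$ as follows. Draw $z^*$ and $x_1,\dots,x_n$ independently and uniformly, and give block $m$ the update $v_{x_m,y_m}$. Its labels are

$$y_{m,j}=G_j(x_m|_{D_j},z^*|_{\kappa_j})\quad\text{for }j\le i,$$

and are independent uniform strings for $j>i$.

To compare $H_{i-1}$ with $H_i$, condition on $z^*|_{\kappa_{i-1}}$, on the labels with $j>i$, and on the bits of each $x_m$ after position $D_i$. The update of block $m$ is then a fixed function of $(x_m|_{D_i},y_{m,i})$. These pairs follow $P_0$ under $H_{i-1}$ and $P_1$ under $H_i$. By Lemma 4, any bit computed with load $(\lambda+1)B$ satisfies

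$$\big|\Pr\nolimits_{H_J}[1]-\Pr\nolimits_{H_0}[1]\big|\le\sum_i2^{-b_i}\le\frac1J.\tag{3}$$

Under $H_J$ we have $\|\bar v\|=\bar v(z^*)=J$.

Under $H_0$, the probability that some $z$ matches the $i$-th labels of at least $n/J$ blocks is at most $2^{\kappa_i+n-b_in/J}$. By (2) this is at most $2^{-b_i}$. So, except with probability $1/J$, the unweighted block average $\tilde v=\frac1n\sum_m v_{x_m,y_m}$ has norm at most 1. We always have $\|\tilde v\|,\|\bar v\|\le J$ and $0\le\bar v\le2\tilde v$ coordinatewise. Therefore

$$\mathbb E_{H_0}\|\tilde v\|\le2,\qquad\mathbb E_{H_0}\|\bar v\|\le3.\tag{4}$$

Let $\hat v$ be the worker's estimate and put $Y=\min\{\|\hat v\|,J\}$. Apply (3) to a bit that equals 1 with probability $Y/J$. This gives $\mathbb E_{H_J}Y-\mathbb E_{H_0}Y\le1$, and hence

$$\mathbb E_{H_0}\|\hat v-\bar v\|+\mathbb E_{H_J}\|\hat v-\bar v\|\ge(\mathbb E_{H_0}Y-3)+(J-\mathbb E_{H_J}Y)\ge J-4.$$

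One of the two terms on the left is at least $(J-4)/2$. Dividing by the $\epsilon$ of Lemma 3 finishes the proof. ∎

For large $r$ the lower bound approaches $h$, the value in Theorem 1(a).

**Corollary 2.1 (Exact factor).** *Let $M\to\infty$ and $\log B/\log M\to\infty$.*

*(a) If $\lambda=M^\theta$ for a fixed $\theta>0$ with $1/\theta$ not an integer, then $\mathcal A(M,B,\lambda)\to\lceil1/\theta\rceil$.*

*(b) If $\log\log M=o(\log\lambda)$ and $\log\lambda=o(\log M)$, then $\mathcal A(M,B,\lambda)=(1+o(1))\log M/\log\lambda$.*

*Proof.* For the upper bounds, use Theorem 1(a) with $k=\lfloor\lambda/(2\lceil\log M\rceil)\rfloor=\lambda^{1-o(1)}$ and $h=\lceil\log M/\log k\rceil$.

For the lower bounds, fix $r$. In case (a) take $h=\lceil1/\theta\rceil$, so that $\theta(h-1)<1$. In case (b) take $h=\lfloor(1-\eta)\log M/\log\lambda\rfloor$ for a fixed $\eta\in(0,1)$. In both cases $\gamma=O(\log^2M)$ and $\bar k=\lambda^{1+o(1)}$, so (1) eventually holds. Apply Theorem 2, and then let $r\to\infty$ and $\eta\to0$. ∎

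**Corollary 2.2 (All sizes).** *Let $\mu=\min\{M,B\}$. There is an absolute constant $C_0$ such that, whenever $\lambda\ge C_0\log^2\mu$,*

$$\mathcal A(M,B,\lambda)=\Theta\Big(1+\frac{\log\mu}{\log\lambda}\Big).$$

*Proof.* For the upper bound, take $k=\lceil\sqrt\lambda\rceil$ and the least admissible $h$. Use Theorem 1(a) if $M\le B$ and Theorem 1(b) otherwise.

For the lower bound, take $r=1$ and $h=\lfloor\log\mu/(20\log\lambda)\rfloor$. If $h\ge1$, then $\gamma\le C\log\mu\le\lambda$ and $\bar k\le\lambda^5$. So (1) holds and $\mathcal A\ge(h-4)/11$.

For small $h$, it suffices to show $\mathcal A\ge1/4$. Take $\mathcal V=[-1,1]^d$ with the maximum norm, $Q=0$ and $\epsilon=1$. Give one worker the vector 0 and all others a common random sign vector. If $d\ge2\lambda B+1$, the first worker gets some sign wrong with probability at least $1/2$. Its error is then at least $1/2$. ∎

The obstruction also applies to training itself, even if the algorithm never forms an average.

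**Corollary 2.3 (Training).** *Assume (1). Let worker $m$ have the loss $F_m(w)=-\langle v_m,w\rangle$ on the probability simplex, with $v_m\in\mathcal V$, and let $F=\frac1M\sum_mF_m$. A server that exchanges $B$ bits in each direction with every worker achieves $F(w)-F_*\le r+10$. Every ring protocol with load at most $\lambda B$ has $\mathbb E F(w)-F_*\ge hr-6$ on some input.*

*Proof.* The server broadcasts the index of the largest coordinate of its estimate. This takes $\kappa_J\le B$ bits and loses at most $2\epsilon$.

On the ring, let the worker that outputs $w$ draw $z\sim w$. It circulates $z$ with a counter that computes $n\tilde v(z)$, and then outputs 1 with probability $\tilde v(z)/J$. The extra load is at most $2S/k\le B$. By (3) and (4), $\mathbb E_{H_J}\tilde v(z)\le3$. So $\mathbb E_{H_J}\langle\bar v,w\rangle\le6$, whereas $F_*=-J$. ∎

**Effect of the Topology.** Theorem 2 uses the ring only to bound the number of links that leave an interval of workers. In a tree of maximum degree $\Delta$, order the workers depth first and visit the largest child last. At most $\Delta(\log M+1)$ links then leave any initial segment. So Theorem 2 holds on trees, with $\lambda$ replaced by $\lambda\Delta(\log M+1)$ in the construction. Algorithm 1 runs on any tree along an Euler tour, with at most twice the load. Corollary 2.1 therefore holds for all trees of bounded degree as well.

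**Effect on Streaming.** A streaming algorithm with $p$ passes and $\sigma$ bits of memory yields a ring protocol of load $p\sigma$. Fix an integer $A\ge1$ and take $r=1$, $h=11A+5$, $M=B$ and $\lambda=B^{1/(20h)}$. For large $B$, Theorem 2 gives a family of linear queries for which every data set has a $B$-bit summary of error $\epsilon$. Yet any streaming algorithm with expected error at most $A\epsilon$ needs

$$p\sigma\ge B^{1+\Omega(1/A)}.$$

## V. Conclusion

Error accumulation under recursive compression is an inherent cost of replacing the server by a ring or a tree of bounded degree. In the worst case it equals the depth of the shallowest merge tree that the bandwidth allows, and no interaction or local computation reduces it.

The hard instances use the maximum norm and a dimension that is nearly exponential in $B$. By Remark 1, they have no Euclidean counterpart. We leave open whether polynomial dimension suffices, what the exact factor is for $\lambda$ below $\log^2\mu$, and whether the lower bound extends to expander networks.

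## Appendix

### A. Proof of Lemma 1

The first step is the classical volume comparison between Kolmogorov widths and entropy numbers [20]. Put $R=4B\epsilon$. We claim that some subspace $W$ of dimension $w\le B$ is within distance $R$ of every point of $\mathcal V$.

Otherwise, choose $v_1,\dots,v_B\in\mathcal V$, each at distance more than $R$ from the span of its predecessors. By the Hahn–Banach theorem there are functionals $f_i$ of norm 1 with $f_i(v_i)>R$ and $f_i(v_j)=0$ for $j<i$. The image of the simplex $\operatorname{conv}\{0,v_1,\dots,v_B\}$ under $(f_1,\dots,f_B)$ has volume greater than $R^B/B!\ge(4\epsilon)^B$. But it is covered by $2^B$ cubes of side $2\epsilon$, a contradiction.

Let $U$ be the set of points of $W$ within distance $R$ of $\mathcal V$. It is compact and convex, and it is covered by $2^B$ sets of diameter at most $3R$. By John's theorem, $W$ has a Euclidean norm with $\|u\|\le|u|\le\sqrt B\,\|u\|$.

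Choose $u_1,\dots,u_w\in U$ in turn, each at the largest possible Euclidean distance from the span of its predecessors. Call that distance $\epsilon A_i$, and let $e_i$ be the resulting Gram–Schmidt basis. Then $|\langle u,e_i\rangle|\le\epsilon A_i$ for all $u\in U$. Also $A_i\ge1$, since $U$ contains the Euclidean ball of radius $R$. Comparing volumes gives

$$\frac1{w!}\prod_i\epsilon A_i\le\operatorname{vol}(U)\le2^B(3R\sqrt B)^w,$$

so $\sum_i\log A_i=O(B\log B)$.

Given $v$, take a nearest point of $W$, which lies in $U$. Round its coordinates toward zero to multiples of $\epsilon$, and call the result $u(v)$. Then $\|v-u(v)\|\le R+B\epsilon$. ∎

### B. Proof of Remark 1

We use random Fourier features [21] and decode by searching the codebook, as in [22]. Assume $\eta\le1$. Let $\omega_1,\dots,\omega_p$ be shared standard Gaussian vectors. For each $j$, the ring adds the numbers $\langle\omega_j,v_m\rangle/(M\epsilon)$ modulo $2\pi$, each rounded to a multiple of $2\pi/q$. Every worker can then compute, within $2\pi M/q$, the score

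$$\frac1p\sum_j\cos\frac{\langle\omega_j,\bar v-c\rangle}\epsilon$$

of each codeword $c$. This score has mean $\exp(-\|\bar v-c\|_2^2/(2\epsilon^2))$.

The means at distances $\epsilon$ and $(1+\eta/2)\epsilon$ differ by $\Omega(\eta)$. Take $q=O_\eta(M)$ and $p=O_\eta(B)$ large enough. By Hoeffding's inequality and a union bound, the codeword with the highest score is within $(1+\eta/2)\epsilon$ of $\bar v$, except with probability $\eta2^{-B-2}$. Every segment in $\mathcal V$ is covered by $2^B$ balls of radius $\epsilon$, so $\mathcal V$ has diameter at most $2^{B+1}\epsilon$. Failure therefore adds at most $\eta\epsilon/2$ to the expected error. ∎

### C. Proof of Lemma 2

Choose the entries of $G$ independently and uniformly. We show that each property fails with probability less than $1/2$.

**(P1).** Put $N=8Jt$ and $N'=8Jc$. Say that $(u,y)$ *matches* $z$ if $G(u,z)=y$. Any $e$ specified matches all occur with probability at most $2^{-be}$. So the probability that some $N$ pairs and $N'$ strings have at least $NN'/J$ matches is at most

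$$2^{\,N(D+b)+N'\kappa+NN'-bNN'/J}\le2^{-bNN'/(2J)}<\tfrac12.$$

Here we used $D+b\le2cb$, $\kappa=tb$ and $b\ge8J$.

Suppose that no such configuration exists, and fix any $N'$ strings. Let $\deg(u,y)$ count the matches of $(u,y)$ among them. The weights are at most $1/N$ and sum to at most 1. Hence $\sum p(u,y)\deg(u,y)$ is at most the average of the $N$ largest degrees, which is less than $N'/J$. So one of the $N'$ strings has $\sum_up(u,G(u,z))<1/J$.

**(P2).** Fix a prefix and a list that does not cancel. The products for different $z$ are independent uniform signs, and there are at least $2^{3\kappa/4}$ of them. By Hoeffding's inequality the bound fails with probability at most $2\exp(-2^{\kappa/4}/2)$. There are at most $2^{4\ell(D+b)}\le2^S$ lists and at most $2^S$ prefixes. Since $2^{\kappa/4}\ge S^{36}$, the union bound is below $1/2$. ∎

### D. Proof of Lemma 3

For each $v\in\mathcal V$, fix a distribution $p$ on pairs $(x,y)$ with $v=\mathbb E_p\,v_{x,y}$. Write $p(u)$ for the probability that $x$ starts with $u$, and put $N_i=8Jt_i$.

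**Erasing one group.** Call a group *critical* for $x$ if its components $i$ satisfy

$$1/N_i<p(x|_{D_i})\le k/N_i.$$

From one group to the next the prefix gets shorter, so its probability does not decrease, while $N_i$ is multiplied by $k$. Hence each $x$ has at most one critical group.

In every pair $(x,y)$, erase the labels of that group. The resulting average $v^\circ$ lies in $\mathcal V$, and $\|v-v^\circ\|\le r/2$. We will describe in $B$ bits a vector $w$ with

$$w\le v^\circ\le w+5\quad\text{coordinatewise}.\tag{5}$$

This suffices. For each description that occurs, choose one $v^\circ$ with that description as its codeword. By (5), two vectors with the same description differ by at most 5.

Let $p_i(u,y)$ be the probability, after erasing, that $x|_{D_i}=u$ and that the $i$-th label is $y\ne*$. Call $(u,y)$ *heavy* if $p_i(u,y)>1/N_i$, and *light* otherwise. Then $v^\circ$ is the sum of three parts: a constant from the erased labels, the heavy pairs and the light pairs. We store the integer part of the constant, which loses at most 1.

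**Heavy pairs.** Component $i$ has fewer than $N_i$ heavy pairs. The prefix $u$ of a heavy pair has $p(u)>1/N_i$, and its label was not erased. Therefore $p(u)>k/N_i$, and fewer than $N_i/k$ such prefixes occur. Listing them takes at most $N_iD_i/k=8JS/k$ bits.

For each heavy pair we store the index of its prefix, its label, and its probability rounded down to a multiple of $1/(JN_i)$. Each of these fits in $b_i$ bits, so the cost is at most $3N_ib_i=24JS/c_i\le24JS/k$. Rounding loses at most $1/J$ per component, and at most 1 in total.

**Light pairs.** Let $\phi_i(z)\in[0,1]$ be the contribution of the light pairs of component $i$. It depends only on $z|_{\kappa_i}$. By (P1), the set $Z_i$ of strings of length $\kappa_i$ with $\phi_i\ge1/J$ has fewer than $8Jc_i$ elements.

For each $i\ge2$ and each element of $Z_i$, store only its prefix of length $\kappa_{i-1}$, together with the integer part of $\sum_{j<i}\phi_j$ at that prefix. This costs at most $8Jc_i\cdot2\kappa_{i-1}=16JS/k$ bits per component.

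To decode coordinate $z$, find the longest stored prefix of $z$, say of length $\kappa_{i-1}$, and return the stored value. If there is none, put $i=1$ and return 0. For $j>i$ we have $z|_{\kappa_j}\notin Z_j$, since otherwise a longer prefix would have been stored. The decoded value thus falls short of $\sum_j\phi_j(z)$ by at most 3: one from rounding, one from $\phi_i$, and one from all the $\phi_j$ with $j>i$ together.

The three parts give (5). Including the list lengths and the constant, the description has at most $64J^2S/k\le B$ bits. ∎

### E. Proof of Lemma 4

We approximate the likelihood ratio of each interval of blocks by its low-degree part. When two intervals are joined, the degree doubles. The new high-degree terms almost vanish, because the boundary of the joined interval cannot describe many inputs.

**Transcripts.** By averaging, we may fix all random coins. Put $X=((u_m,y_m))_{m\le n}$. Throughout, $\mathbb E_0$ averages over $X\sim P_0$ with $z$ fixed. Regard the output bit as a message to an outside observer.

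For a dyadic interval $I$ of blocks, let $\Pi_I$ consist of all messages that enter or leave $I$. For the whole ring, $\Pi_I$ is the output bit. By (2) and $\ell\ge t/(144L)$, the number of values of $\Pi_I$ is at most

$$2^{2(\lambda+1)B+1}\le2^{5\lambda B}\le2^{\ell D/8}.\tag{6}$$

Let $I'$ and $I''$ be the halves of $I$. A given value of $(\Pi_{I'},\Pi_{I''})$ occurs exactly when each of $I'$, $I''$ and the rest of the ring, fed the recorded incoming messages, produces the recorded outgoing ones. The condition on $I'$ involves only its own inputs and $\Pi_{I'}$, and likewise for $I''$. Since $P_0$ is a product measure, any functions $f'$ and $f''$ of the inputs of the two halves satisfy

$$\mathbb E_0[f'f''\mid\Pi_I]=\mathbb E_0\Big[\mathbb E_0[f'\mid\Pi_{I'}]\;\mathbb E_0[f''\mid\Pi_{I''}]\ \Big|\ \Pi_I\Big].\tag{7}$$

**Characters.** For $\alpha=(\alpha_1,\dots,\alpha_n)\in(\{0,1\}^b)^n$, let $|\alpha|$ be the number of nonzero entries, and put

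$$\chi_\alpha(X,z)=\prod_m(-1)^{\alpha_m\cdot(y_m+G(u_m,z))}.$$

The sum of $\chi_\alpha$ over all $\alpha$ supported on $I$ equals $\prod_{m\in I}2^b\,\mathbf 1[y_m=G(u_m,z)]$. This is the likelihood ratio of the inputs in $I$, given $z$. Define

$$\Lambda_I=\sum_{\operatorname{supp}\alpha\subset I}\mathbb E_0[\chi_\alpha\mid\Pi_I],\qquad \Phi_I=\sum_{\operatorname{supp}\alpha\subset I,\ |\alpha|\le\ell}\mathbb E_0[\chi_\alpha\mid\Pi_I].$$

Since $n\le2^b$, at most $2^{2bj}$ vectors have $|\alpha|\le j$. Thus $|\Phi_I|\le T$, where $T=2^{2b\ell}$. By the choice of $\ell$ and by $c\ge144L$,

$$2^{-\kappa/4}\le T^{-9L},\qquad2^{-\ell D/8}\le T^{-9L}.\tag{8}$$

**Cancellation is rare.** Consider $j\le n$ pairs whose first entries are independent and uniform and whose second entries are fixed and nonzero. Add at most $j$ fixed pairs. If the combined list cancels, none of the random strings occurs only once in it. So at least $j/2$ of them repeat a fixed string or an earlier random one. Therefore

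$$\Pr[\text{the list cancels}]\le2^j(2j\,2^{-D})^{j/2}\le2^{-jD/4}.\tag{9}$$

**High degrees vanish.** Let $\ell<|\alpha|\le2\ell$, and let $X'$ be an independent copy of $X$. Summing over the values $\pi$ of $\Pi_I$ that have positive probability,

$$\mathbb E_z\mathbb E_0\big(\mathbb E_0[\chi_\alpha\mid\Pi_I]\big)^2=\sum_\pi\frac{\mathbb E_{X,X'}\big[\mathbf 1[\Pi_I(X)=\Pi_I(X')=\pi]\ \mathbb E_z\,\chi_\alpha(X,z)\chi_\alpha(X',z)\big]}{P_0(\pi)}.$$

Consider the list of pairs $(u_m,\alpha_m)$ and $(u'_m,\alpha_m)$ with $\alpha_m\ne0$. By (P2), the outcomes where it does not cancel contribute at most $2^{-\kappa/4}$ in total. By (9), applied with $X$ fixed, the other outcomes contribute at most $2^{-\ell D/4}$ for each $\pi$. By (6) and (8), the sum is at most $2T^{-9L}\le T^{-8L}$. Hence

$$\mathbb E_z\mathbb E_0\big|\mathbb E_0[\chi_\alpha\mid\Pi_I]\big|\le\delta:=T^{-4L}.\tag{10}$$

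**Clipping.** For a single block, put $\bar\Lambda_I=\Lambda_I=\Phi_I$. For a longer interval, put

$$\bar\Lambda_I=\min\big\{T,\ \mathbb E_0[\bar\Lambda_{I'}\bar\Lambda_{I''}\mid\Pi_I]\big\}.$$

By (7) and induction, $0\le\bar\Lambda_I\le\min\{T,\Lambda_I\}$. Let $\Delta_j$ be the largest value of $\mathbb E_z\mathbb E_0|\bar\Lambda_I-\Phi_I|$ over dyadic intervals of $2^j$ blocks, so that $\Delta_0=0$. Three facts control $\Delta_{j+1}$.

- We have $|\bar\Lambda_{I'}\bar\Lambda_{I''}-\Phi_{I'}\Phi_{I''}|\le T|\bar\Lambda_{I'}-\Phi_{I'}|+T|\bar\Lambda_{I''}-\Phi_{I''}|$.
- By (7), $\mathbb E_0[\Phi_{I'}\Phi_{I''}\mid\Pi_I]$ equals $\Phi_I$ plus at most $T^2$ terms covered by (10).
- Clipping at $T$ does not increase the distance to $\Phi_I$, because $\Phi_I\le T$.

Together they give $\Delta_{j+1}\le2T\Delta_j+T^2\delta$. By induction, $\Delta_L\le(3T)^LT\delta\le1/T$.

**The whole ring.** Now let $I$ be the whole ring and drop the subscript. The term $\alpha=0$ of $\Phi$ equals 1. Applying (P2) and (9) to the other terms,

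$$\mathbb E_0|\mathbb E_z\Phi-1|\le T2^{-\kappa/4}+\sum_{j\ge1}2^{2bj-jD/4}\le2\cdot2^{-2b}.$$

The likelihood ratio of the output bit under $P_1$ against $P_0$ is $\mathbb E_z\Lambda$, which is at least $\mathbb E_z\bar\Lambda$. The total variation distance between the two laws of the bit is therefore

$$\mathbb E_0(1-\mathbb E_z\Lambda)_+\le\mathbb E_0|1-\mathbb E_z\bar\Lambda|\le\frac1T+2\cdot2^{-2b}\le2^{-b}.\qquad∎$$
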